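# The Worst-Case Inefficiency of Multivariate Locally Weighted Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruppert and Wand showed that multivariate local polynomial regression keeps its order of bias at boundary points satisfying a cone condition. We determine how much can be lost when the design is unrestricted. The errors are normal, the $n$ design points lie in the unit ball about the point of estimation, and the fit may use any nonnegative weights and quadratic penalty that do not depend on the responses. Over functions with bounded derivatives of order $p+1$, the largest ratio of the risk of the best fit of degree $p$ to the minimax risk has exact order $n^{1/2}$ for $p=1$ in dimension $d=2$. It has exact order $n$ for all other $d\ge2$ and $p\ge1$. If $p=1$ and the gradient is also bounded, the orders are $n^{1/4}$ for $d=2$ and $n^{1/3}$ for $d\ge3$. We also construct a fixed planar cusp with uniform random design where, at points approaching the tip, the minimax risk over a $C^2$ ball is a power of $n$. Up to logarithms, no unpenalized fit of any degree does better there than the square root of that risk.

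*Key words and phrases.* Boundary effects, cusp, design adaptivity, local polynomial fitting, minimax efficiency, weighted least squares.

## 1. Introduction

Local polynomial regression is valued for adjusting automatically to the design. Fan (1992, 1993) established its minimax efficiency in one dimension. Ruppert and Wand (1994) obtained its conditional bias and variance for multivariate predictors and full bandwidth matrices. At the boundary they require a cone condition, their (A4), and they point out that it excludes cusps. Since the estimator is defined by least squares for almost any arrangement of points, one might hope that suitable weights make such conditions unnecessary. In this paper we measure how far this hope is from the truth.

We will assume the model
$$Y_i=m(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^d$ and the $\xi_i$ are independent $N(0,1)$ variables, independent of the design. A *fit of degree $q$* estimates $m(x)$ by $\widehat Q(x)$, where $\widehat Q$ minimizes
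$$\sum_{i=1}^n w_i\{Y_i-Q(X_i)\}^2+\Lambda(Q)\tag{1.1}$$
over polynomials of degree at most $q$. Here $w_i\ge0$, the penalty $\Lambda$ is a nonnegative quadratic form, and $\widehat Q(x)$ is required to be uniquely determined. The choices of $q$, $w$ and $\Lambda$ may depend on everything except the responses and the unknown $m$. This covers all nonnegative kernels and bandwidth matrices, nearest neighbor weights, the Nadaraya–Watson estimator and ridge modifications such as that of Seifert and Gasser (1996).

By the normal equations, a fit of degree $q$ is a linear smoother $\sum l_iY_i$ with
$$l_i=w_iP(X_i)\quad\text{for some polynomial $P$ of degree at most $q$.}\tag{1.2}$$
If $\Lambda=0$, it also *reproduces* every polynomial $Q$ of degree at most $q$, that is, $\sum l_iQ(X_i)=Q(x)$.

All risks are conditional on the design. Over a class $\mathcal M$, the maximal mean squared error of a linear smoother is
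$$b(l)^2+\sigma^2|l|^2,\qquad b(l)=\sup_{m\in\mathcal M}\Big|\sum l_im(X_i)-m(x)\Big|,$$
where $|\cdot|$ is the Euclidean norm. Let $R_q$ be the infimum of this risk over all fits of degree at most $q$ and all unpenalized fits of any degree. Let $R^*$ be the minimax risk over all estimators.

If $\mathcal M$ is convex and symmetric about zero, the best linear smoother has risk at most $\frac54R^*$ [Donoho (1994)]. Hence, when $0<R^*<\infty$, there is a vector $l^*$ with
$$b(l^*)\le\theta,\qquad\sigma|l^*|\le\theta,\qquad\text{where }\theta=(2R^*)^{1/2}.\tag{1.3}$$
A large ratio $R_q/R^*$ is therefore due to the least squares form and not to linearity.

Most earlier results are favorable to local fitting. Fan, Gasser, Gijbels, Brockmann and Engel (1997) and Cheng, Fan and Marron (1997) study its efficiency for regular designs. Gaïffas (2005) treats vanishing univariate densities, and Bickel and Li (2007) treat manifolds.

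The closest work on cusps is that of Bertin and Klutchnikoff (2026), in density estimation. They show that local polynomials attain the minimax rate on polynomial cusps. On an exponential cusp, scalar bandwidths lose a power of $\log n$, and an anisotropic bandwidth repairs the loss. Imbens and Wager (2019) compute minimax linear smoothers under a Hessian bound and compare them numerically with local linear fits. The losses found here are powers of $n$, they survive every choice of weights, and their orders are exact.

For $\sigma=1$, the supremum of $R_p/R^*$ over designs in the unit ball about $x$ has the following order.

| Bounded derivatives | Degree | $d=2$ | $d\ge3$ |
|---|---|---|---|
| second | $p=1$ | $n^{1/2}$ | $n$ |
| first and second | $p=1$ | $n^{1/4}$ | $n^{1/3}$ |
| order $p+1$ | $p\ge2$ | $n$ | $n$ |

Our lower bounds use the restriction that (1.2) places on signs. In one dimension, Sidorenko and Riedel (1993) characterized local polynomial smoothers by this restriction. It is harmless if one bounds only the Taylor remainder at $x$, since the optimal coefficients are then a soft-thresholded polynomial [Sacks and Ylvisaker (1978)]. A bound on the derivatives everywhere also makes distant clusters of points informative, as is familiar from Whitney's extension problem [Fefferman (2005)].

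Section 2 treats local linear fits, and Section 3 treats higher degrees. The extremal designs in these sections depend on $n$. Section 4 gives an example with a fixed design density.

## 2. Conditional mean squared error of local linear fits

Take $x=0$, let $\mathcal B_r$ be the closed ball of radius $r$ about $0$, and put $\nu=\sigma n^{-1/2}$. We will need the following assumption.

**(A)** The design lies in $\mathcal B_1$, $0<\nu\le1$ and $R^*<\infty$.

Write $D_m$ for the gradient of $m$ and $\mathcal H_m$ for its Hessian. For $1\le G\le\infty$, let $\mathcal M_G$ be the class of $C^2$ functions with $\|\mathcal H_m\|_{\rm op}\le1$ and $|D_m|\le G$ on $\mathcal B_1$. In Sections 2 and 3, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$ and $p$.

**THEOREM 2.1.** *Let $d\ge2$, $n\ge d+2$ and $\mathcal M=\mathcal M_G$. Then, with the supremum taken over designs satisfying* (A),
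$$\sup\frac{R_1}{R^*}\asymp\begin{cases}\min(\nu^{-1},\,G\nu^{-1/2}),&d=2,\\[2pt]\min(\nu^{-2},\,G^{4/3}\nu^{-2/3}),&d\ge3.\end{cases}\tag{2.1}$$

**REMARK 1.** The extremal designs have only $d+2$ distinct points, and $R^*\asymp\sigma^2/n$ for them. Thus, when $d\ge3$ and $G=\infty$, every local linear fit can be inconsistent over $\mathcal M_\infty$ although the parametric rate is attainable.

**REMARK 2.** The plane is exceptional because of Lemma 2.1 below. The weights that attain the bound there involve the distance to *two* centers, neither of which need be $x$.

**PROOF OF THEOREM 2.1.** Denote the right-hand side of (2.1) by $M^2$. Note that $M\ge1$.

*The lower bound.* Since $R_1\ge R^*$, we may assume that $M$ exceeds a large constant. We divide the observations as equally as possible among $d+2$ sites $y_j$. The *total* of a smoother at a site is the sum of its coefficients there. Each design will have these properties:

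- The site $y_2$ lies on the segment from $y_1$ to $y_3$.
- Some smoother $l^\circ$ has bias $O(\nu)$ and bounded integer totals, with signs $+,-,+$ at $y_1,y_2,y_3$.
- One coordinate, say $z_k$, takes only the values $\eta$ and $2\eta$ on the design, where $\eta>0$.

Spreading each total of $l^\circ$ evenly over its site gives $R^*\le C\nu^2$. The quadratic $(z_k-\eta)(z_k-2\eta)$ vanishes on the design but not at $0$. Thus there are no unpenalized fits of degree two or more.

Let $l$ be a fit of degree at most one with finite risk, and let $\lambda_j$ be the total of $l-l^\circ$ at $y_j$. Since $\mathcal M_G$ contains all constants, $\sum\lambda_j=0$. Also,
$$\Big|\sum\lambda_jf(y_j)\Big|\le E:=b(l)+C\nu,\qquad f\in\mathcal M_G.\tag{2.2}$$
An affine function cannot have signs $+,-,+$ along a line. Therefore (1.2) implies
$$\max_j|\lambda_j|\ge1.\tag{2.3}$$

For $d=2$, put $h=\nu^{1/2}$, $r=\frac14\min\{1,(Gh)^{1/2}\}$ and $\eta=\nu/r$. Then $M=4r/h$, so that $\eta\le h\le r/2$. Take
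$$y_1=(0,\eta),\quad y_2=(r-h,\eta),\quad y_3=(r,\eta),\quad y_4=(r+h,2\eta),$$
and give $l^\circ$ the totals $1,-1,2,-1$. With $\bar y=(r+h,\eta)$, its bias is
$$\{m(y_1)-m(0)\}-\{m(y_4)-m(\bar y)\}-\{m(y_2)-2m(y_3)+m(\bar y)\}.$$
The first two terms together are $O(\eta r)$ and the last is at most $h^2$ in absolute value. Hence $b(l^\circ)\le C\nu$.

The functions $(r^2/h)z_2$, $z_1(z_1-r)/4$ and $(z_1-r)^2/4$ belong to $\mathcal M_G$. Used in turn in (2.2), they bound $|\lambda_4|$, $|\lambda_2|$ and $|\lambda_1|$ by $CE/(rh)$. The same bound follows for $|\lambda_3|$. By (2.3), $E\ge crh=cM\nu/4$.

For $d\ge3$, put $r=\frac14\min\{1,(G\nu)^{1/3}\}$ and $\eta=\nu/r$. Then $M=16r^2/\nu$, so that $\eta/r$ is small. With $e_k$ the coordinate vectors, take
$$y_1=\eta(e_3-e_2),\qquad y_2=y_1+\tfrac r2e_1,\qquad y_3=y_1+re_1,$$
$$y_4=y_2+\eta e_2,\qquad y_5=y_3+\eta e_3,\qquad y_{k+2}=y_1+\eta e_k\quad(4\le k\le d).$$
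Give $l^\circ$ the totals $1,-1,1,1,-1,0,\dots,0$. Its bias is
$$\{m(y_1)-m(0)\}+\{m(y_4)-m(y_2)\}-\{m(y_5)-m(y_3)\}=O(\eta r)=O(\nu),$$
because the terms in $D_m(0)$ cancel.

Since $r^2/\eta\le G$, we may use $(r^2/\eta)z_k$, $k\ge2$, in (2.2). This gives $|\lambda_j|\le E/r^2$ for $j\ge4$. Next use $cr^2$ times the Lagrange polynomials in $z_1$ for the nodes $0,r/2,r$. These give $|\lambda_j|\le CE/r^2$ for $j\le3$. By (2.3), $E\ge cM\nu$ again.

In both cases $b(l)\ge cM\nu$, since $M$ is large. This proves the lower bound.

*The upper bound.* Fix a design and take $l^*$ as in (1.3). Then $\sum l_i^*=1$, so $\theta\ge\nu$. We now let
$$r=\min\{1,G^{1/2}\nu^{1/4}\}\quad(d=2),\qquad r=\min\{1,(G\nu)^{1/3}\}\quad(d\ge3).$$
Then $M=r\nu^{-1/2}$ and $M=r^2/\nu$, respectively. If $r<1$, then also $M=G/r$. We will construct a fit with root mean squared error at most $CM\theta$.

*Step 1: Localization.* We show that either a local average suffices, or there is a vector $l'$ with the following properties. It is supported on design points in $\mathcal B_r$, it has $\sum l_i'=1$ and, with $x'=\sum l_i'X_i$,
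$$|x'|\le r,\qquad G|x'|\le CM\theta,\qquad\sigma|l'|\le2\theta,\tag{2.4}$$
$$\Big|\sum l_i'f(X_i)-f(x')\Big|\le C\theta,\qquad f\in\mathcal M_\infty.\tag{2.5}$$
When $G=\infty$ we will have $x'=0$, and $G|x'|$ is read as zero. Affine functions do not affect (2.5), so in checking it we may assume $f(0)=0$ and $D_f(0)=0$.

Suppose that $r=1$. If $G\le\theta$, the sample mean has error at most $G+\nu\le2\theta$. Otherwise take $l'=l^*$. Testing with linear functions gives $G|x'|\le\theta$, so $|x'|\le1$ and $|x'|^2\le\theta$. Since $f\in\mathcal M_1$ and $|f(x')|\le|x'|^2$, (2.5) holds.

Suppose that $r<1$. Fix a smooth $\phi$, supported in $\mathcal B_1$, with $0\le\phi\le1$ and $\phi(0)=1$. For $\rho\le1$, fixed small multiples of $\rho^2\phi(z/\rho)$ and $\rho z_k\phi(z/\rho)$ lie in $\mathcal M_1$. Hence there is a constant $C_0$ such that
$$\Big|\sum l_i^*\phi(X_i/\rho)-1\Big|\le\frac{C_0\theta}{\rho^2},\qquad\Big|\sum l_i^*\phi(X_i/\rho)X_i\Big|\le\frac{C_0\theta}{\rho}.\tag{2.6}$$

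If $r^2<2C_0\theta$, put $\rho=(2C_0\theta)^{1/2}$ and let $N$ be the number of design points in $\mathcal B_\rho$. Then $\sigma^2/N\le4\theta^2$. For $\rho\le1$ this follows from (2.6) and the Cauchy–Schwarz inequality, and otherwise $N=n$. The average of these $N$ responses has error at most
$$G\rho+2\theta\le2C_0G\theta/r+2\theta\le CM\theta.$$

If $r^2\ge2C_0\theta$, take $l_i'$ proportional to $l_i^*\phi(X_i/r)$. By (2.6), the normalizing sum is at least $1/2$ and $|x'|\le2C_0\theta/r$. This gives (2.4) and $|x'|^2\le2C_0\theta$. A fixed small multiple of $f(z)\phi(z/r)$ lies in $\mathcal M_1$, so (2.5) follows as well.

*Step 2: Two centers.* We find $u,v\in\mathcal B_r$ and a vector $l''$, supported on design points in $\mathcal B_r$, such that $\sum l_i''=1$, $\sum l_i''X_i=x'$ and
$$r\Big\{\delta(x')+\sum|l_i''|\delta(X_i)\Big\}+\sigma|l''|\le CM\theta,\tag{2.7}$$
where $\delta(z)=\min(|z-u|,|z-v|)$. By (2.4), $\sum|l_i'|\le2\theta/\nu$. For $d\ge3$ it therefore suffices to take $l''=l'$ and $u=v=x'$.

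Let $d=2$ and $h=\nu^{1/2}\le r$. Partition $\mathcal B_r$ by a grid of squares of diameter $h$. Group the indices with $l_i'\ne0$ according to the square containing $X_i$ and the sign of $l_i'$. There are $J\le Cr^2/h^2$ groups. For group $k$, let $l'_{(k)}$ be the corresponding subvector and put
$$\lambda_k=\sum_{i\in k}l_i',\qquad z_k=\lambda_k^{-1}\sum_{i\in k}l_i'X_i,\qquad c_k=h+\frac{\sigma|l'_{(k)}|}{r|\lambda_k|}.$$
The point $z_k$ lies in the convex hull of its group. Put also $\lambda_0=-1$, $z_0=x'$ and $c_0=0$. Then $\sum\lambda_k=0$, $\sum\lambda_kz_k=0$ and
$$\sum|\lambda_k|c_k\le2h\theta/\nu+\sigma J^{1/2}|l'|/r\le C\theta/h.$$

Any 1-Lipschitz function $f$ is within $h$ of a smooth function whose Hessian has norm at most $C/h$, by convolution at scale $h$. Thus (2.5) gives
$$\Big|\sum\lambda_kf(z_k)\Big|\le C\theta/h+Ch\Big(1+\sum|l_i'|\Big)\le C\theta/h.$$
Lemma 2.1, stated after this proof, now applies with $E=C\theta/h$. It provides $u$, $v$ and coefficients $\mu_k$. Put $l_i''=\mu_kl_i'/\lambda_k$ for $i$ in group $k$. The two moment conditions hold, and the left-hand side of (2.7) is at most
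$$r\sum_{k=0}^J|\mu_k|\{\delta(z_k)+c_k\}\le Cr\theta/h=CM\theta.$$

*Step 3: Choice of weights.* Here we use the relation between weighted $\ell_1$ bounds and least squares formulas; compare Davydov and Schaback (2018). Let $S=CM\theta/r$, with $C$ as in (2.7). Put $w_i=0$ if $l_i''=0$, and otherwise let
$$\frac1{w_i}=\frac{\delta(X_i)}{S|l_i''|}+\frac1{|l''|^2}.$$
Sums involving $1/w_i$ will run over $w_i>0$. Note that $\sum(l_i'')^2/w_i\le2$.

Consider the local linear fit with these weights and penalty $|x'|^2|D_Q|^2$. Its value at $0$ is uniquely determined. Indeed, for $x'\ne0$ the criterion is strictly convex, and for $x'=0$ the origin lies in the affine hull of the points with $w_i>0$. Its coefficients are $l_i=w_i(a+\beta^TX_i)$, where
$$\sum l_i=1,\qquad\sum l_iX_i=-|x'|^2\beta.$$
It follows that $a=\sum l_i^2/w_i+|x'|^2|\beta|^2$. On the other hand, by the Cauchy–Schwarz inequality,
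$$a=\sum l_i''l_i/w_i-\beta^Tx'\le(3a)^{1/2}.$$
Hence $a\le3$. Using the Cauchy–Schwarz inequality once more, we obtain
$$|l|\le\sqrt3\,|l''|,\qquad\Big|\sum l_iX_i\Big|\le\sqrt3\,|x'|,\qquad\sum|l_i|\delta(X_i)\le\sqrt3\,S.\tag{2.8}$$

For $m\in\mathcal M_G$, let $T$ be the affine function with $T(u)=m(u)$ and gradient $\int_0^1D_m\{u+t(v-u)\}\,dt$. Then $T(v)=m(v)$ and $|D_T|\le G$. On $\mathcal B_r$ we have $|D_m-D_T|\le2r$, and so $|m-T|\le2r\delta$. Therefore
$$b(l)\le2r\Big\{\sum|l_i|\delta(X_i)+\delta(x')+|x'|\Big\}+G\Big|\sum l_iX_i\Big|.$$
By (2.4), (2.7) and (2.8), $b(l)+\sigma|l|\le CM\theta$, as required. □

**LEMMA 2.1.** *Let $z_0,\dots,z_J\in\mathbb R^2$ and $c_k\ge0$, with $c_0=0$. Suppose that $\lambda_0=-1$, $\sum\lambda_k=0$ and $\sum\lambda_kz_k=0$, and that*
$$\sum\lambda_kf(z_k)+\sum|\lambda_k|c_k\le E$$
*for every 1-Lipschitz $f$. Then there are $u,v\in\{z_0,\dots,z_J\}$ and coefficients $\mu_k$, with $\mu_0=-1$, $\sum\mu_k=0$ and $\sum\mu_kz_k=0$, such that*
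$$\sum|\mu_k|\{\min(|z_k-u|,|z_k-v|)+c_k\}\le6E.\tag{2.9}$$

**PROOF.** Put $\Delta_{jk}=|z_j-z_k|+c_j+c_k$. By the Kantorovich–Rubinstein theorem [Villani (2003)], the supremum of $\sum\lambda_kf(z_k)$ is the least cost of transporting the positive part of $\lambda$ to its negative part. Hence there are $\pi_{jk}\ge0$, indexed by pairs with $\lambda_j>0>\lambda_k$, such that
$$\sum_j\pi_{j0}=1,\qquad\sum\pi_{jk}(z_j-z_k)=0,\qquad\sum\pi_{jk}\Delta_{jk}\le E.$$
Minimize the last sum subject to nonnegativity and the three scalar equations. A basic solution has at most three nonzero $\pi_{jk}$, and we use such a solution.

A flow of size $\pi$ on $(j,k)$ will add $\pi$ to $\mu_j$ and $-\pi$ to $\mu_k$. If $z_j$ or $z_k$ is one of the centers $u,v$, this flow contributes at most $|\pi|\Delta_{jk}$ to (2.9). If at most one of our flows avoids the index $0$, take $u=z_0$ and let $v$ be an endpoint of that flow, if there is one.

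In the remaining case there is a unit flow on $(j_0,0)$, and there are flows $\pi_i$ on $(j_i,k_i)$, $i=1,2$, which avoid $0$. Write $\Delta_i=\Delta_{j_ik_i}$ and $g_i=(z_{j_i}-z_{k_i})/\Delta_i$; flows with $\Delta_i=0$ can be discarded. Label them so that $|g_1|\ge|g_2|$, and put $\rho=|z_{j_1}-z_{j_0}|$.

If $\rho\le|z_{j_1}-z_{k_1}|$, take the centers $z_{j_0}$ and $z_{j_2}$. If $\rho\le c_{j_0}$, take the centers $z_{j_1}$ and $z_{j_2}$. In either case each flow contributes at most three times its cost, giving the bound $3E$.

Otherwise put $g_3=(z_{j_1}-z_{j_0})/\Delta_{j_1j_0}$. If $g_1\ne0$, then
$$\frac1{|g_3|}=1+\frac{c_{j_0}+c_{j_1}}\rho\le2+\frac{c_{j_1}}{|z_{j_1}-z_{k_1}|}\le\frac2{|g_1|}.$$
Thus $|g_1|\le2|g_3|$ in any case. Let $g_i$ be whichever of $g_1,g_2$ has the larger component orthogonal to $g_3$. In the plane these two components are parallel, so
$$\pi_1\Delta_1g_1+\pi_2\Delta_2g_2=a\,g_i+a'g_3\qquad\text{with }|a|\le E.$$
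Then $|a'||g_3|\le2E|g_1|$, so $|a'|\le4E$.

Keep the unit flow on $(j_0,0)$. Replace the other two by the signed flows $a/\Delta_i$ on $(j_i,k_i)$ and $a'/\Delta_{j_1j_0}$ on $(j_1,j_0)$. The constraints on $\mu$ still hold. With centers $z_{j_0}$ and $z_{j_i}$, the left-hand side of (2.9) is at most $E+E+4E$. □

**REMARK 3 (Kernel weights).** Choosing a bandwidth matrix is not enough to attain the planar bound. Let $G=\infty$, let $\nu$ be small, and put $n/4$ observations at each of
$$(0,\nu),\qquad(\tfrac14,\nu),\qquad(\tfrac12,\nu),\qquad(\tfrac12,2\nu).$$
The totals $1,0,1,-1$ give risk $O(\nu^2)$. Testing with multiples of $z_2$ and with quadratics in $z_1$ shows that the totals $T_j$ of any smoother differ from these by $O\{b(l)+\nu\}$.

Now take a local linear fit with $w_i=K(H^{-1/2}X_i)$, where $K\ge0$ has convex upper level sets. The weight at the second site is at least the smaller of those at the first and third. By (1.2), $T_2\ge\frac12\min(T_1,T_3)$ whenever $T_1,T_3>0$. Thus $b(l)\ge c$ for every such $K$ and every $H$, and the loss is of order at least $\nu^{-2}$.

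## 3. Local quadratic and higher-degree regression

For $p\ge2$, the plane is no longer exceptional. Let $\mathcal M^{(p)}$ be the class of $C^{p+1}$ functions whose partial derivatives of order $p+1$ are bounded by 1 on $\mathcal B_1$.

**THEOREM 3.1.** *Let $d\ge2$, $p\ge2$ and $\mathcal M=\mathcal M^{(p)}$. There is an $n_0(d,p)$ such that, for $n\ge n_0$ and with the supremum taken over designs satisfying* (A),
$$\sup\frac{R_p}{R^*}\asymp\nu^{-2}.$$

**REMARK 4.** The upper bound is attained by ordinary, unweighted polynomial regression. Local weighting therefore does not improve the order of the worst-case inefficiency at all.

**PROOF OF THEOREM 3.1.** Every smoother with finite risk reproduces polynomials of degree $p$. This holds in particular for $l^*$ in (1.3). By the Gauss–Markov theorem, the unweighted fit $l$ of degree $p$ is well defined at $0$ and has $|l|\le|l^*|$. Taylor's theorem gives $b(l)\le C\sum|l_i|\le C\theta/\nu$, which proves the upper bound.

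For the lower bound we may assume that $\nu$ is small. Write $(t,z)$ for the first two coordinates, set the others to zero, and put $t_i=i/(4p)$. We use three rows of sites:
$$(t_i,0),\ \ 1\le i<p;\qquad(t_i,\nu),\ \ 0\le i<2p;\qquad(t_i,2\nu),\ \ p\le i<2p.$$
Divide the observations as equally as possible among them. With $a_i=(-1)^i\binom{p-1}i$, define the totals of $l^\circ$ by requiring its bias to be
$$\sum_{i=0}^{p-1}a_i\{m(t_i,\nu)-m(t_i,0)\}+\sum_{i=0}^{p-1}a_i\{m(t_{p+i},\nu)-m(t_{p+i},2\nu)\}.\tag{3.1}$$
The term $-a_0m(t_0,0)$ is the target term $-m(0)$.

Suppose that $m$ is a polynomial of degree $p$ in which $t^{p-1}z$ has coefficient $\gamma$. The two differences in braces are then polynomials in $t$ of degree at most $p-1$. Their coefficients of $t^{p-1}$ are $\gamma\nu$ and $-\gamma\nu$. Each sum in (3.1) is a difference of order $p-1$, so (3.1) vanishes.

For general $m\in\mathcal M^{(p)}$, subtract the Taylor polynomial of degree $p$. The remainder has bounded gradient, so (3.1) is $O(\nu)$. Hence $R^*\le C\nu^2$.

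The polynomial $(z-\nu)(z-2\nu)\prod_{i=1}^{p-1}(t-t_i)$ has degree $p+1$ and vanishes at all sites but not at $0$. Thus there are no unpenalized fits of degree above $p$.

Let $l$ be a fit of degree at most $p$ with finite risk, and let $\lambda$ be the vector of totals of $l-l^\circ$. Then $\lambda$ annihilates polynomials of degree $p$. Using $(z-\nu)(z-2\nu)g(t)$ with $\deg g\le p-2$, we find that $\lambda=0$ on the first row. Using $(z-\nu)g(t)$ with $\deg g\le p-1$, we then find that $\lambda=0$ on the third row. Smooth bumps in $t$ of fixed width now give
$$\max_j|\lambda_j|\le C\{b(l)+\nu\}.$$

The totals of $l^\circ$ along the middle row are the nonzero integers $a_0,\dots,a_{p-1},a_0,\dots,a_{p-1}$. This sequence has $2p-1$ sign changes for even $p$ and $2p-2$ for odd $p$. In both cases there are at least $p+1$. By (1.2), the totals of $l$ cannot have these signs, so $\max|\lambda_j|\ge1$. Therefore $b(l)\ge c$. □

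## 4. Further extensions

**4.1. A fixed design density.** We now show that a polynomial loss persists for a uniform random design on a fixed region, even if penalized fits of growing degree are allowed. Let $\sigma=1$. Let $\mathcal C_p$ be the class of $C^{p+1}$ functions whose partial derivatives of orders $0,\dots,p+1$ are all bounded by 1. By a *cusp* we mean a set
$$\Omega=\{(t,z):0\le t\le1,\ |z-g(t)|\le\omega(t)\},$$
where $g$ and $\omega$ are continuous, vanish at $0$ and are smooth on $(0,1]$, with $\omega>0$ there and $\omega(t)=o(t)$. Constants in this subsection may depend on $\Omega$.

**THEOREM 4.1.** *Let $d=2$, $p\ge1$ and $\mathcal M=\mathcal C_p$. Put $\alpha=(p+1)(14p+13)$ and $q_n=\lfloor n^{1/\alpha}\rfloor$.*

(a) *There are a cusp $\Omega$ and points $x_n\in\Omega$ tending to $0$ with the following property. If the $X_i$ are independent and uniform on $\Omega$ and $x=x_n$, then with probability tending to one,*
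$$R^*\asymp n^{-2(p+1)/\alpha},\qquad R_{q_n}\ge c\,n^{-2p/\alpha}(\log n)^{-4(p+1)}.\tag{4.1}$$

(b) *There is a cusp for which the same holds at the fixed point $x=0$, along a subsequence of sample sizes.*

**REMARK 5.** For $p=1$ the two rates are $n^{-2/27}$ and, up to logarithms, $n^{-1/27}$. We have not tried to minimize $\alpha$. The minimax rate is attained by an *average* of many small polynomial fits, although no single weighted fit comes close to it.

**PROOF OF THEOREM 4.1.** Put $s=p+1$. For $\epsilon$ a small power of $1/2$, let
$$L=\epsilon^{-3},\quad A=\epsilon^{4s},\quad h=\epsilon/L^2=\epsilon^7,\quad\tau=\epsilon^{7s+3},\quad\psi(t)=A\cos(\pi Lt/\epsilon).$$
The derivatives of $\psi$ up to order $s$ are bounded uniformly in $\epsilon$, and $|\psi'|\le1$. Define the strip
$$S_\epsilon=\{(t,z):\epsilon\le t\le2\epsilon,\ |z-\epsilon-\psi(t)|\le\tau\}.$$
The exponent $\alpha$ is chosen so that $n\asymp\epsilon^{-\alpha}$ implies
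$$n\epsilon\tau\asymp\epsilon^{-2s}(\epsilon/\tau)^{2p}.\tag{4.2}$$

*The regions.* In (a), take $\epsilon_k=2^{-k}$ and $a_k=1/k$, for large $k$. In (b), take $a_k=0$ and $\epsilon_{k+1}=2^{-1/\epsilon_k}$, starting from a small power of $1/2$.

Over $I_k=[a_k+\epsilon_k,a_k+2\epsilon_k]$, let $\Omega$ coincide with $(a_k,0)+S_{\epsilon_k}$. On the gap between $I_{k+1}$ and $I_k$, continue $g$ and $\omega$ smoothly so that
$$|g|\le3\epsilon_k,\qquad0<\omega(t)\le t^2,\qquad\int\omega\le\epsilon_{k+1}^{\alpha+1}.$$
In (a), arrange also that $g(a_k)=0$. Complete the region smoothly within $[0,1]\times[-1,1]$.

In (a), choose $k$ with $\epsilon_k^{-\alpha}\le n<(2/\epsilon_k)^\alpha$, and let $x_n=(a_k,0)$. In (b), take $n=\epsilon_k^{-\alpha}$. Write $\epsilon=\epsilon_k$, move the target to the origin, and put $\rho=\{2\log_2(1/\epsilon)\}^{-2}$. Thus $\rho\asymp(\log n)^{-2}$.

Cut the strip by vertical lines into $L^2$ closed *cells* of width $h$. The strip also contains $\epsilon/\tau$ nonoverlapping *squares* of side $\tau$, centered on its midline. For a square with center $y$, let $U(\cdot)$ be the vector of monomials of degree at most $p$ in $(\cdot-y)/\tau$. With probability tending to one, the following hold:

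1. Every design point with $|t|<\rho$ lies in the strip.
2. Each cell contains at most $Cnh\tau$ design points.
3. Each square contains at most $Cn\tau^2$ design points, and the sum of $U(X_i)U(X_i)^T$ over them is at least $cn\tau^2I$.

Property 1 holds because the rest of $\Omega\cap\{|t|<\rho\}$ has area $O(\epsilon^{\alpha+1})$. By Chebyshev's inequality and a union bound, properties 2 and 3 fail with probabilities at most $CL^4/(n\epsilon\tau)$ and $C(\epsilon/\tau)^2/(n\epsilon\tau)$. Both tend to zero by (4.2). We work on this event.

Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$.

*The minimax risk.* The functions $\pm c\epsilon^s\zeta(t/\epsilon)$ lie in $\mathcal C_p$ and vanish on the design. Hence $R^*\ge c\epsilon^{2s}$.

In each square, fit a polynomial of degree $p$ by ordinary least squares and evaluate it at the origin. Since $|U(0)|\le C(\epsilon/\tau)^p$, the coefficients of this smoother are bounded by $C(\epsilon/\tau)^p/(n\tau^2)$. Taylor expansion about the center of the square bounds its bias by
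$$C(\epsilon/\tau)^p\tau^s+C\epsilon^s\le C\epsilon^s.$$
The average of these $\epsilon/\tau$ independent estimates has variance at most $C(\epsilon/\tau)^{2p}/(n\epsilon\tau)$. By (4.2), $R^*\asymp\epsilon^{2s}$.

*Fits of degree at most $q_n$.* Let $l$ be such a fit, with polynomial $P$ in (1.2). We may assume that
$$b(l)\le c_1\rho^s\epsilon^p\tag{4.3}$$
for a small constant $c_1$, since otherwise its risk satisfies the bound in (4.1).

The function
$$\{z-\epsilon-\psi(t)\}^p\,\zeta(t/\rho)\,\zeta(z)$$
belongs to $C\rho^{-s}\mathcal C_p$. Its absolute value is at least $\epsilon^p$ at the origin and at most $\tau^p$ on the strip. It vanishes at all other design points. Thus (4.3) implies
$$\sum_{X_i\in S_\epsilon}|l_i|\ge\tfrac12(\epsilon/\tau)^p.\tag{4.4}$$
In particular, $P\ne0$.

We next show that the zero set $Z$ of $P$ meets at most $Cq_nL$ cells. Form an $L\times L$ grid of closed boxes from the lines
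$$t=\epsilon+j\epsilon/L\ \ (0\le j\le L),\qquad z=\epsilon+A\cos(\pi j/L)\ \ (0<j<L),\qquad z=\epsilon\pm(A+\tau).$$
The midline of each cell runs through one box, and different cells correspond to different boxes. Every box has height at least $2A/L^2\ge\tau$. Hence each cell lies in its own box and the boxes directly above and below. It therefore suffices to count the boxes meeting $Z$.

At most $q_n$ grid lines are contained in $Z$, and each touches at most $2L$ boxes. Every other grid line meets $Z$ in at most $q_n$ points. If $Z$ meets a box but not its boundary, then the box contains a component of $Z$. A real algebraic plane curve of degree at most $q$ has at most $q(2q-1)$ components [Milnor (1964)]. Since $q_n\le2/\epsilon\le L$, the count follows.

Call a cell *good* if neither it nor an adjacent cell meets $Z$. For a good cell $j$, let $t_j$ be its middle abscissa. Let $\kappa_j$ be the sign of $P$, which is constant on this cell and its neighbors. Put
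$$\chi(t,z)=\sum_{j\text{ good}}\kappa_j\,\zeta\{(t-t_j)/h\}.$$
Then $\chi\in Ch^{-s}\mathcal C_p$ and $\chi(0)=0$. By (1.2) and property 1, every summand of $\chi(X_i)$ has nonnegative product with $l_i$. Therefore
$$\sum_{X_i\text{ in good cells}}|l_i|\le\sum l_i\chi(X_i)\le Ch^{-s}b(l)=o\{(\epsilon/\tau)^p\}.$$

By (4.4), the sum of $|l_i|$ over the remaining cells is at least $\frac14(\epsilon/\tau)^p$. These cells contain at most $Cq_nL\,nh\tau\le C\epsilon^2\,n\epsilon\tau$ design points. The Cauchy–Schwarz inequality and (4.2) give
$$|l|^2\ge\frac{c(\epsilon/\tau)^{2p}}{\epsilon^2\,n\epsilon\tau}\ge c\,\epsilon^{2p}.$$
Thus the variance alone gives the bound in (4.1).

*Unpenalized fits of degree above $q_n$.* Such a fit reproduces
$$Q(t,z)=(z-\epsilon)^\alpha(1-t^2)^{1/(4\epsilon)},$$
whose degree is at most $1/\epsilon$ for large $n$. On the strip, $|Q|\le(2A)^\alpha$. At the other design points,
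$$|Q|\le2^\alpha\exp\{-\rho^2/(4\epsilon)\}\le(2A)^\alpha.$$
Hence $\epsilon^\alpha=|Q(0)|\le n^{1/2}|l|(2A)^\alpha$, which forces $|l|\ge1$ for large $n$. □

**4.2. Sharpness of the example.** For $p=1$, the exponent of the loss in Theorem 4.1 is the largest possible.

**THEOREM 4.2.** *Let $\sigma=1$ and $\mathcal M=\mathcal C_p$. For every design in $\mathbb R^d$ and every $x$, some Nadaraya–Watson estimator with uniform kernel has risk at most $C(R^*)^{1/(p+1)}$, where $C$ depends only on $d$ and $p$.*

**PROOF.** Take $x=0$, $l^*$ as in (1.3) and $\phi$ as in Section 2. For $\rho\le1$, a fixed small multiple of $\rho^{p+1}\phi(\cdot/\rho)$ lies in $\mathcal C_p$. Hence
$$\Big|\sum l_i^*\phi(X_i/\rho)-1\Big|\le C_0\theta\rho^{-(p+1)}.$$
Put $\rho=(2C_0\theta)^{1/(p+1)}$. If $\rho\le1$, then $\mathcal B_\rho$ contains at least $1/(4\theta^2)$ design points, and their average response has risk at most $C\rho^2+4\theta^2\le C\rho^2$. If $\rho>1$, the sample mean has risk at most $5\le5\rho^2$. □

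**REMARK 6.** On the cusps of Theorem 4.1 with $p=1$, none of the fits considered improves on the Nadaraya–Watson estimator by more than a power of $\log n$. For $p\ge2$ we have not determined whether the loss in (4.1) is the largest possible.

**REMARK 7 (Scope).** The restrictions on the weights are essential. With signed weights, every smoother that reproduces polynomials is formally a least squares fit, with $w_i=l_i$. Weights chosen from the responses give nonlinear estimators, to which our lower bounds do not apply.

## References

BERTIN, K. and KLUTCHNIKOFF, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

BICKEL, P. J. and LI, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54** 177–186.

CHENG, M.-Y., FAN, J. and MARRON, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* **25** 1691–1708.

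DAVYDOV, O. and SCHABACK, R. (2018). Minimal numerical differentiation formulas. *Numer. Math.* **140** 555–592.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

FAN, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87** 998–1004.

FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

FAN, J., GASSER, T., GIJBELS, I., BROCKMANN, M. and ENGEL, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.* **49** 79–99.

FEFFERMAN, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* **161** 509–577.

GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

IMBENS, G. and WAGER, S. (2019). Optimized regression discontinuity designs. *Rev. Econ. Stat.* **101** 264–278.

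MILNOR, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* **15** 275–280.

RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

SACKS, J. and YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

SEIFERT, B. and GASSER, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* **91** 267–275.

SIDORENKO, A. and RIEDEL, K. S. (1993). Sufficient conditions for a linear estimator to be a local polynomial regression. arXiv:1803.06050.

VILLANI, C. (2003). *Topics in Optimal Transportation.* Amer. Math. Soc., Providence, RI.
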